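\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{A Short Proof of Noisy Signal Recovery\\ by Reweighted L1-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted $\ell_1$-minimization estimates a sparse signal by solving a sequence of weighted $\ell_1$ problems. In 2009 Needell bounded its limiting error under noisy measurements by deriving a nonlinear recursion for the error and computing its fixed point. Here we give a short, self-contained proof of a different kind. The arithmetic--geometric mean inequality shows that every limit point of the algorithm is sparse, and the error bound is then just the restricted isometry inequality. The argument also halves the required signal strength and gives the optimal constant.
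\end{abstract}

\section{Introduction}

In compressed sensing one observes $u=\Phi x+e$, where $\Phi$ is a known $m\times d$ matrix and the noise obeys $\|e\|_2\le\e$. The task is to estimate $x\in\R^d$, knowing that it is \textit{$s$-sparse}, that is, that at most $s$ of its coordinates are nonzero. The standard estimate is a solution of
\begin{equation*}\tag{$L_1$}
\min_{z\in\R^d}\|z\|_1 \quad\text{subject to}\quad \|\Phi z-u\|_2\le\e .
\end{equation*}
We call $z$ \textit{feasible} if it meets this constraint. The signal $x$ is feasible, so every feasible $z$ has $\|\Phi(z-x)\|_2\le2\e$. We write $v_T$ for the vector that agrees with $v$ on $T$ and vanishes elsewhere, and $v_{[s]}$ when $T$ indexes $s$ entries of $v$ of largest magnitude.

The usual hypothesis on the matrix is due to Cand\`es and Tao~\cite{CT}.

\begin{definition}
We say that $\Phi$ obeys the $(r,\delta)$ restricted isometry condition if
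$$
\big|\,\|\Phi v\|_2^2-\|v\|_2^2\,\big|\le\delta\|v\|_2^2
$$
whenever $v$ is $r$-sparse.
\end{definition}

Equivalently, every principal submatrix of $\Phi^*\Phi-I$ of order at most $r$ has operator norm at most $\delta$. Hence
\begin{equation}\label{bilinear}
|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|\le\delta\|v\|_2\|v'\|_2
\end{equation}
whenever $|\supp v\cup\supp v'|\le r$. In this paper $r=2s$ and $\delta<\sqrt2-1$, and we set
$$
\rho=\frac{\sqrt2\,\delta}{1-\delta}<1,\qquad \alpha=\frac{2\sqrt{1+\delta}}{1-\delta}.
$$
Sharpening his work with Romberg and Tao~\cite{CRT}, Cand\`es obtained the following guarantee, which we quote only for comparison.

\begin{theorem}[$\ell_1$-minimization, from~\cite{Can}]\label{candes}
If $\Phi$ obeys the $(2s,\delta)$ restricted isometry condition with $\delta<\sqrt2-1$ and $x$ is $s$-sparse, then every solution of $(L_1)$ lies within Euclidean distance $2\alpha\e/(1-\rho)$ of $x$.
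\end{theorem}

This constant blows up as $\delta\to\sqrt2-1$. Reweighting removes the blow-up for signals that stand well above the noise.

\section{Reweighted $\ell_1$-minimization}

The method of Cand\`es, Wakin, and Boyd~\cite{CWB} starts from $(L_1)$ and then repeatedly lowers the cost of the coordinates that the current estimate finds large.

\medskip
\noindent\textsc{Reweighted $\ell_1$-minimization}

\nopagebreak
\noindent\fbox{\parbox{0.95\columnwidth}{
\textsc{Input:} $\Phi$, $u$, $\e$, and stability parameters $a_1,a_2,\ldots>0$

\textsc{Output:} Estimates $x^1,x^2,\ldots$

\smallskip
Begin with all weights $w_i$ equal to $1$. For $k=1,2,\ldots$:
\begin{enumerate}
\item Let $x^k$ be any feasible vector minimizing $\sum_i w_i|z_i|$ over feasible $z$.
\item Replace each $w_i$ by $1/(|x^k_i|+a_k)$.
\end{enumerate}
}}
\medskip

The result we reprove is the main theorem of Needell~\cite{Nee}; see also~\cite{Thesis}. For a nonzero sparse signal, let
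$$
S=\supp x,\qquad \mu=\min_{i\in S}|x_i|.
$$
(If $x=0$, all the iterates vanish.)

\begin{theorem}[from~\cite{Nee}, Theorem 3.1]\label{needell}
Let $\Phi$ and $x$ be as in Theorem~\ref{candes}, and let $a_k\to0$. If $\mu\ge4\alpha\e/(1-\rho)$, then
$$
\limsup_{k\to\infty}\|x^k-x\|_2\le\frac{2\alpha}{1+\rho}\,\e .
$$
\end{theorem}

In~\cite{Nee} this is phrased as a bound on the limiting approximation, and the convention $a_k\to0$ is made in the proof. That proof starts from Theorem~\ref{candes} and imports two further inequalities from~\cite{Can}. With these it bounds the error after a weighted step by a rational function of the error before it. It then shows that the resulting sequence of bounds decreases, and finds its limit as a root of a quadratic. We know of no other proof in the literature.

Our starting point is the motivation given in~\cite{CWB}: the weighted norm is meant to count nonzero coordinates. We show that, in the limit, this count is at most $2s$. Sparse limits of reweighted schemes have been obtained for noiseless measurements, under other hypotheses, in~\cite{FL,DDFG,ZL}. Our use of the arithmetic--geometric mean inequality is related to the known descent of $\sum_i\log(|x_i^k|+a)$ for fixed $a$~\cite[Section 2.3]{CWB}. That property compares $x^{k+1}$ with $x^k$ and involves all $d$ coordinates. We compare $x^{k+1}$ with the signal and use only $2s+1$ coordinates at a time.

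\section{Main Results}

We prove Theorem~\ref{needell} in the following stronger form.

\begin{theorem}[Sparse signals]\label{main}
Let $\Phi$ obey the $(2s,\delta)$ restricted isometry condition with $\delta<\sqrt2-1$. Suppose that $u=\Phi x+e$, where $\|e\|_2\le\e$ and $x$ is $s$-sparse with $\mu\ge2\alpha\e/(1-\rho)$. If $a_k\to0$, then the iterates are bounded, $\hat x-x$ is $2s$-sparse for each of their limit points $\hat x$, and
$$
\limsup_{k\to\infty}\|x^k-x\|_2\le\frac{2\e}{\sqrt{1-\delta}} .
$$
\end{theorem}

\noindent\textbf{Remarks.}

\textbf{1.} Theorem~\ref{needell} follows because
$$
\frac{2}{\sqrt{1-\delta}}\le\alpha\le\frac{2\alpha}{1+\rho}.
$$
So does the finer bound $2\alpha\e/\big(1+\sqrt{1-4\alpha\e(1+\rho)/\mu}\,\big)$ of~\cite[(III.1)]{Nee}, which is never below $\alpha\e$.

\textbf{2.} The constant cannot be lowered. Take $\Phi=\sqrt{1-\delta}\,I$, $x=(\mu,0,\ldots,0)$, and $e=(-\e,0,\ldots,0)$. Then every iterate equals $(\mu-2\e/\sqrt{1-\delta},0,\ldots,0)$.

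\textbf{3.} We do not assume that the minimizers are unique, that the iterates converge, or that $a_k$ decreases monotonically or at any given rate. Section~\ref{sec:conv} treats a fixed stability parameter and a finite number of iterations.

\medskip
As in~\cite{Nee}, a general signal is handled by regarding its tail as noise.

\begin{theorem}[Arbitrary signals]\label{general}
Let $\Phi$, $e$, and $a_k$ be as in Theorem~\ref{main}, let $x\in\R^d$, and put
$$
\tau=\|x-x_{[s]}\|_2+\frac{\|x-x_{[s]}\|_1}{\sqrt s},\qquad \e_0=1.2\,\tau+\e .
$$
Suppose the nonzero entries of $x_{[s]}$ have magnitude at least $2\alpha\e_0/(1-\rho)$. Then the algorithm, run on $u=\Phi x+e$ with $\e_0$ in place of $\e$, satisfies
$$
\limsup_{k\to\infty}\|x^k-x\|_2\le4.2\,(\tau+\e).
$$
\end{theorem}

The corresponding constant in~\cite[Theorem 3.2]{Nee} is $2.4\alpha/(1+\rho)\ge4.8$.

\subsection{Proofs}

We need one lemma, a crude bound on the largest entries of the error. It is the standard block argument of~\cite{CRT,Can}, in the form that tests only against the leading block (compare~\cite[Theorem 6.9]{FR}). We prove it in full.

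\begin{lemma}\label{crude}
Let $\Phi$, $x$, and $u$ be as in Theorem~\ref{main}. Suppose the weights are positive and $w_i\le w_j$ for all $i\in S$, $j\notin S$. If $x+h$ minimizes $\sum_iw_i|z_i|$ over feasible $z$, then
$$
\|h_{[s]}\|_2\le\frac{\alpha\e}{1-\rho}.
$$
\end{lemma}

\begin{proof}
Comparing the minimizer with $x$ gives
\begin{equation}\label{cone}
\sum_{j\notin S}w_j|h_j|\le\sum_{i\in S}w_i\big(|x_i|-|x_i+h_i|\big)\le\sum_{i\in S}w_i|h_i|,
\end{equation}
so $\|h_{S^c}\|_1\le\|h_S\|_1$ by the ordering of the weights.

List the indices by decreasing $|h_i|$ and cut the list into blocks $T_0,T_1,\ldots$ of size $s$, the last possibly shorter. Put $H=\|h_{T_0}\|_2$. No magnitude in a block exceeds the average magnitude in the preceding block, so
\begin{equation}\label{blocks}
\|h_{T_j}\|_2\le\|h_{T_{j-1}}\|_1/\sqrt s\qquad(j\ge1).
\end{equation}
Since $T_0$ holds the $s$ largest entries,
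$$
\sum_{j\ge2}\|h_{T_j}\|_2\le\frac{\|h_{T_0^c}\|_1}{\sqrt s}\le\frac{\|h_{S^c}\|_1}{\sqrt s}\le\frac{\|h_S\|_1}{\sqrt s}\le H,
$$
and also $\|h_{T_0\cup T_1}\|_2\le\sqrt2H$. Apply~\eqref{bilinear} to $h_{T_0}$ and each of $h_{T_0\cup T_1},h_{T_2},h_{T_3},\ldots$, and add:
\begin{align*}
H^2=\langle h_{T_0},h\rangle&\le\langle\Phi h_{T_0},\Phi h\rangle+(\sqrt2+1)\delta H^2\\
&\le2\e\sqrt{1+\delta}\,H+(\sqrt2+1)\delta H^2 .
\end{align*}
The claim follows, as $1-(\sqrt2+1)\delta=(1-\delta)(1-\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
As in~\cite{Nee}, we first confine the iterates near $x$. Lemma~\ref{crude} applies at the first step, where the weights are equal. If it applies at step $k$, then $\|x^k-x\|_\infty\le\mu/2$, and so
\begin{equation}\label{sep}
|x^k_i|\ge\frac{|x_i|}2\ge\frac\mu2\ge|x^k_j|\qquad(i\in S,\ j\notin S).
\end{equation}
The new weights are then ordered as the lemma requires. Thus it applies at every step, the iterates are bounded, and~\eqref{sep} holds for all $k$.

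Next we count. By minimality of $x^{k+1}$ and~\eqref{sep},
$$
\sum_{i=1}^d\frac{|x_i^{k+1}|}{|x_i^k|+a_k}\le\sum_{i\in S}\frac{|x_i|}{|x_i^k|+a_k}\le2s .
$$
Fix any set $T$ of $2s+1$ indices and let $P_k=\prod_{i\in T}|x_i^k|$. By the arithmetic--geometric mean inequality, the ratios on the left with $i\in T$ have product at most $\theta=\big(\frac{2s}{2s+1}\big)^{2s+1}<1$. Since the iterates are bounded and $a_k\to0$,
$$
P_{k+1}\le\theta\prod_{i\in T}\big(|x_i^k|+a_k\big)=\theta P_k+o(1).
$$
Taking upper limits, which are finite, shows that $P_k\to0$. A limit point $\hat x$ therefore has a zero among any $2s+1$ coordinates, so it is $2s$-sparse.

By~\eqref{sep} the support of $\hat x$ contains $S$, so $\hat x-x$ is $2s$-sparse too. As $\hat x$ is feasible,
$$
\sqrt{1-\delta}\,\|\hat x-x\|_2\le\|\Phi(\hat x-x)\|_2\le2\e .
$$
This holds at every limit point of the bounded sequence $(x^k)$, which proves the theorem.
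\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Cutting any vector $v$ into blocks as in~\eqref{blocks} and using $\sqrt{1+\delta}<1.2$ gives the familiar estimate (see~\cite{NT})
\begin{equation}\label{upper}
\|\Phi v\|_2\le1.2\sum_{j\ge0}\|v_{T_j}\|_2\le1.2\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt s}\Big).
\end{equation}
Hence $\|u-\Phi x_{[s]}\|_2\le\e_0$, and Theorem~\ref{main} applies to $x_{[s]}$. Since $2/\sqrt{1-\delta}<2.62$, the limiting error is at most $\tau+2.62\,\e_0\le4.2(\tau+\e)$.
\end{proof}

\section{Stability Parameter and Convergence}\label{sec:conv}

Besides its theorems, \cite{Nee} notes that a fixed stability parameter $a$ adds $O(a)$ to the error, and observes numerically that few iterations are needed. We prove an explicit statement of each kind. Neither is used above.

The first paragraph of the proof of Theorem~\ref{main} is valid for all positive $a_k$, so Lemma~\ref{crude} and~\eqref{sep} still hold at every step. For $h=x^{k+1}-x$, inequality~\eqref{cone} and Cauchy--Schwarz give
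\begin{equation}\label{off}
\sum_{j\notin S}\frac{|x_j^{k+1}|}{|x_j^k|+a_k}\le\frac{\sqrt s\,\|h_S\|_2}{\min_{i\in S}|x_i^k|}.
\end{equation}

\begin{theorem}[Fixed stability parameter]
If the hypothesis $a_k\to0$ of Theorem~\ref{main} is replaced by $a_k=a>0$ for all $k$, then
$$
\limsup_{k\to\infty}\|x^k-x\|_2\le\frac{2\e}{\sqrt{1-\delta}}+9a .
$$
\end{theorem}

\begin{proof}
We use the descent of $F_k=\sum_i\log(|x_i^k|+a)$ from~\cite{CWB}. Let $r_i^k=(|x_i^{k+1}|+a)/(|x_i^k|+a)$. Comparing $x^{k+1}$ with the feasible vector $x^k$ gives $\sum_ir_i^k\le d$, so
$$
F_k-F_{k+1}\ge\sum_i\big(r_i^k-1-\log r_i^k\big).
$$
The summands are nonnegative and $F_k\ge d\log a$. Hence they tend to zero, and $r_i^k\to1$ for every $i$. The right side of~\eqref{off} is at most $\sqrt s$, so every limit point $\hat x$ satisfies
$$
\sum_{j\notin S}\frac{|\hat x_j|}{|\hat x_j|+a}\le\sqrt s .
$$
Let $q=\hat x_{S^c}-(\hat x_{S^c})_{[s]}$ and $t=\|q\|_\infty$. If $t>0$, at least $s+1$ entries of $\hat x_{S^c}$ have magnitude $t$ or more. In either case $t/(t+a)\le\sqrt s/(s+1)\le1/2$. This gives in turn
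$$
t\le a,\quad t\le\frac{2a}{\sqrt s},\quad\|q\|_1\le2a\sqrt s,\quad\|q\|_2\le2a,
$$
and so $\|\Phi q\|_2\le4.8a$ by~\eqref{upper}. Since $\hat x-q-x$ is $2s$-sparse,
\[
\|\hat x-x\|_2\le\frac{2\e+4.8a}{\sqrt{1-\delta}}+2a\le\frac{2\e}{\sqrt{1-\delta}}+9a.\qedhere
\]
\end{proof}

Under the original hypothesis on $\mu$, a single reweighting with a small parameter already achieves the bound of Theorem~\ref{needell}. One-step results of a similar flavor are known for folded concave penalties in statistics~\cite{ZouLi,FXZ}.

\begin{theorem}[One reweighting]
Let $\Phi$, $x$, and $u$ be as in Theorem~\ref{main}, with $\mu\ge4\alpha\e/(1-\rho)$. Then $\|x^{k+1}-x\|_2\le\alpha\e$ for every $k\ge1$ such that $a_k\le\mu/(80\sqrt s)$.
\end{theorem}

\begin{proof}
Lemma~\ref{crude} now gives $\|(x^k-x)_{[s]}\|_2\le\mu/4$. Let $T$ consist of $S$ and the indices of the $s-1$ largest magnitudes in $x^k-x$. Then $|x_j^k|\le\mu/(4\sqrt s)$ off $T$, and $|x_i^k|\ge3\mu/4$ on $S$. For $h=x^{k+1}-x$, inequality~\eqref{off} yields
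$$
\|h_{T^c}\|_1\le\Big(\frac{\mu}{4\sqrt s}+a_k\Big)\frac{4\sqrt s}{3\mu}\|h\|_2\le0.35\,\|h\|_2 .
$$
Split $h$ into $h_T$ and its single coordinates outside $T$. Since $|T|\le2s-1$, inequality~\eqref{bilinear} applies to every pair of pieces, and therefore
$$
\|h\|_2^2-\|\Phi h\|_2^2\le\delta\big(\|h_T\|_2+\|h_{T^c}\|_1\big)^2\le1.35^2\,\delta\|h\|_2^2 .
$$
Finally $1.35^2<2\sqrt2-1<(3-\delta)/(1+\delta)$, so
\[
4\e^2\ge\|\Phi h\|_2^2\ge\frac{(1-\delta)^2}{1+\delta}\|h\|_2^2=\frac4{\alpha^2}\|h\|_2^2.\qedhere
\]
\end{proof}

\end{document}
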